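# Limits on the Expressivity of Generalized Weisfeiler-Leman Algorithms through Identification Thresholds for Random Uniform Hypergraphs

Claude

*Autonomous unpublished manuscript*

## Abstract

The k-dimensional generalized Weisfeiler-Leman test (k-GWL) colors vertex tuples by the traces that hyperedges leave on them and then refines the colors. We determine how far this design can be taken on random simple $r$-uniform hypergraphs, for fixed $r>k\ge2$. Let there be $n$ vertices and $m$ hyperedges, with $n^{1+\delta}\le m\le\frac12\binom nr$ for a fixed $\delta>0$. We give an explicit number $m^*$ of order $n^{k-(r-k)/(\binom rk-1)}$ with the following properties. Above $(1+\varepsilon)m^*$, almost every hypergraph has the same initial colors as exponentially many non-isomorphic ones, so no refinement rule can identify it. For all $r$ that are large in terms of $k$, both variants of k-GWL identify almost every hypergraph, among $r$-uniform ones, up to $e^{-5/r}m^*$. For all $(k,r)\ne(2,3)$ they do so up to $(1-\varepsilon)m^*/e$. The lower bound therefore has the right order of magnitude in every dimension, and its constant is asymptotically optimal as the rank grows.

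## 1. Introduction

Isomorphism tests are the usual measure of what a hypergraph neural network (HNN) can distinguish. Two-stage message passing is bounded by hypergraph color refinement, also called 1-GWL (Böker, 2019; Feng et al., 2024). To go beyond it, Zhang et al. (2025) introduced k-GWL, in an oblivious variant k-GOWL and a folklore variant k-GFWL. Both read the input once, to color its k-tuples, and then run 1-GWL on an auxiliary hypergraph of tuples. Zhang et al. also propose extra vertex labels and local neighborhoods.

For graphs, the hard instances of such tests are exceptional, since color refinement already identifies almost every graph (Babai et al., 1980). The separations that Zhang et al. give for k-GWL also come from special instances. **They leave open how many hyperedges a typical input can have before k-GWL fails, and whether a better refinement rule would raise that number.**

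In this paper, we answer both questions for random $r$-uniform hypergraphs, with $r>k\ge2$ fixed and $n\to\infty$. Put $K=\binom rk$ and

$$
m^*=\frac eK\binom nk\binom{n-k}{r-k}^{-1/(K-1)}. \tag{1}
$$

A counting argument shows that every algorithm working from the initial colors fails to identify almost every input when $(1+\varepsilon)m^*\le m\le\frac12\binom nr$ (Theorem 5.1). Our main work is to show that this bound is nearly attained, and by k-GWL itself. For $m\ge n^{1+\delta}$, the test identifies almost every input among $r$-uniform hypergraphs in two ranges:

- up to $(1-\varepsilon)m^*/e$, if $(k,r)\neq(2,3)$ (Theorem 5.2);
- up to $e^{-5/r}m^*$, if $r$ is large in terms of $k$ (Theorem 5.3).

At large rank, no redesign of the refinement can therefore extend the range of k-GWL by more than a factor $e^{5/r}+o(1)$.

Furthermore, the theorems show that two comparisons stated by Zhang et al. need to be corrected. No fixed level of k-GWL subsumes 1-GWL, and k-GFWL, as defined by their algorithm, does not match (k+1)-GOWL. At suitable densities, almost every hypergraph is a counterexample to both (Corollary 5.4).

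## 2. Related Work

### 2.1. Expressivity of HNNs

Böker (2019) characterized 1-GWL by homomorphism counts. Hierarchies based on hypertree width were developed by Scheidt & Schweikardt (2023), Aivasiliotis et al. (2026) and Jiang et al. (2026). These works describe which patterns a test can count, whereas we ask which random inputs it identifies. Canonical labeling by degree statistics goes back to Babai et al. (1980), and was studied for random hypergraphs by Chakraborti et al. (2021). Our Proposition 4.2 is a version of that method.

### 2.2. Recovering Hypergraphs from Projections

The closest work is by Bresler et al. (2024; 2025), who recover a random $r$-uniform hypergraph from its graph projection. For the weighted projection, which corresponds to $k=2$, the second paper locates the threshold at $m=n^{2r/(r+1)+o(1)}$. Theorems 5.1–5.3 cover every $k\ge2$ and replace the factor $n^{o(1)}$ by $e$ for $(k,r)\ne(2,3)$, and by $e^{5/r}$ for large $r$. We know of no earlier determination of even the exponent for $k\ge3$. We borrow three ideas from these papers: comparing entropies, growing a configuration one clique at a time, and restricting both preimages to typical ones.

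Our recovery problem can be viewed as a planted hypergraph matching problem (Adomaityte et al., 2022; Villani & Yang, 2026). In those models the false candidates are sampled separately from the planted ones. Here they are determined by the true hyperedges. To count alternative solutions we adapt the random-order entropy method of Radhakrishnan (1997) and Linial & Luria (2013). Instead of counting the decompositions of a fixed structure, we expose a structure together with two of its decompositions.

## 3. Preliminary on the GWL Algorithm

An *$r$-graph* $H$ is a set of $r$-subsets of $[n]$, called edges. Vertices have no features. The *codegree* $\lambda_H(S)$ is the number of edges containing $S$, and $H$ *covers* $S$ if this number is positive. We write $H(n,m)$ for a uniformly random $r$-graph with $m$ edges, and *whp* for "with probability tending to 1 as $n\to\infty$". Logarithms are natural.

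**1-GWL** alternates two updates. Each edge records its color and the multiset of colors of its vertices. Each vertex then records its color and the multiset of colors of its edges.

**k-GWL**, for $k\ge2$, first colors each $\mathbf s\in[n]^k$ by the isomorphism type of its sub-hypergraph. This consists of the traces $E\cap\{s_1,\dots,s_k\}$ of size at least two. Traces are kept with multiplicity, as in Appendix C of Zhang et al. (2025).

Let $\theta_j(\mathbf s,w)$ be $\mathbf s$ with its $j$th entry replaced by $w$. The test runs 1-GWL on a hypergraph with vertex set $[n]^k$ and the following hyperedges:

- **k-GOWL:** $\{\theta_j(\mathbf s,w):w\in[n]\}$, for each $\mathbf s$ and $j$;
- **k-GFWL:** $\{\mathbf s,\theta_1(\mathbf s,w),\dots,\theta_k(\mathbf s,w)\}$, for each $\mathbf s$ and $w$.

Two inputs are *equivalent* if their color multisets agree in every round. A test *identifies* $H$ if every $r$-graph equivalent to $H$ is isomorphic to $H$. Statements about k-GWL apply to both variants.

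## 4. What k-GWL Sees in a Random Hypergraph

We divide the problem into three research questions.

**RQ1**: What does the initialization retain?

**RQ2**: How much of that does the refinement use?

**RQ3**: Up to what density does it determine the input?

### 4.1. The Initialization (RQ1)

A *mate* of $H$ is an $r$-graph $H'\ne H$ on $[n]$ that has the same codegree on every $k$-set. A *trade* is a pair $(T,T')$ of disjoint nonempty $r$-graphs with the same codegrees on $k$-sets. A mate yields the trade $(H\setminus H',H'\setminus H)$.

**Lemma 4.1.** *Mates have the same codegrees on all sets of size at most $k$, and hence the same number of edges. They give every $k$-tuple the same initial color, whether or not singleton traces are deleted.*

### 4.2. The Refinement (RQ2)

On random inputs, the refinement tells all vertices apart. Mates are then the only obstacle.

**Proposition 4.2.** *Fix $r>k\ge2$ and $\delta>0$, and let $n^{1+\delta}\le m\le\frac12\binom nr$. Whp $H=H(n,m)$ satisfies the following.*

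1. *Every $r$-graph that is k-GWL-equivalent to $H$ is isomorphic to $H$ or to a mate of $H$.*
2. *1-GWL identifies $H$.*

## 5. Theoretical Properties

We now answer RQ3. Throughout, $r>k\ge2$ and $\varepsilon,\delta\in(0,1)$ are fixed. Appendix A contains all proofs.

### 5.1. The Identification Threshold

**Theorem 5.1.** *There is $c=c(k,r,\varepsilon)>0$ such that, for $(1+\varepsilon)m^*\le m\le\frac12\binom nr$, whp $H(n,m)$ has at least $e^{cm}$ pairwise non-isomorphic mates. In particular, k-GWL does not identify it.*

**Theorem 5.2.** *Let $(k,r)\ne(2,3)$ and $m\le(1-\varepsilon)m^*/e$. Whp $H(n,m)$ has no mate. If also $m\ge n^{1+\delta}$, then whp k-GWL identifies it.*

**Theorem 5.3.** *For every $k\ge2$ there is $r_0(k)$ such that the conclusions of Theorem 5.2 hold whenever $r\ge r_0(k)$ and $m\le e^{-5/r}m^*$.*

The two ranges need different arguments. Call an $r$-set *false* if it is not an edge but all its $k$-subsets are covered. Below $m^*/e$, a covered $k$-set lies in fewer than one false set on average, so a search for a trade dies out. Near $m^*$ it lies in exponentially many in $K$, and that argument fails.

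To prove Theorem 5.3, we first show that a trade between typical hypergraphs must use a positive fraction of the edges through every $(k-1)$-set that it touches. This forces the trade to have linear size. We then count large trades by entropy. The count saves a factor $e^{K-1}$ per edge, which is exactly the factor that appears in the proof of Theorem 5.1.

### 5.2. Consequences for the GWL Hierarchy

**Corollary 5.4.** *Let $k\ge2$, $r\ge k+2$ and $m=n^k$. Whp $H(n,m)$ is identified by 1-GWL and by (k+1)-GOWL, but by neither k-GOWL nor k-GFWL.*

Thus the relations 1-GWL $\prec$ 2-GOWL and (k+1)-GOWL $\cong$ k-GFWL in Eq. (7) of Zhang et al. (2025) fail under the definitions above. Their proof of the second relation lets the folklore update read the types of $(k+1)$-tuples, which their Algorithm 1 does not do. A variant that reads those types is subject to Theorem 5.1 in dimension $k+1$.

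### 5.3. Vertex Labels, Local Neighborhoods and Networks

By Lemma 4.1, Theorem 5.1 applies to any procedure that accesses the input only through the initial colors. This includes other tuple hypergraphs, added vertex labels as in (k,l)-GWL with $k\ge2$, and local neighborhoods, which depend only on pair codegrees. It also includes networks of any size that start from these colors.

The implemented k-HNN of Zhang et al. additionally receives features from a base HNN run on the input. The theorem does not apply to those features. Proposition 4.2 shows that such message passing can carry information that the tuple colors lack.

## 6. Conclusion

We located the density at which k-GWL stops identifying random $r$-uniform hypergraphs. It is determined within a factor $e$ for all $r>k\ge2$ except $(k,r)=(2,3)$, and within a factor $e^{5/r}$ for large $r$. The limit comes from the initialization, so a substantial improvement requires reading the input differently. We have not determined the exact constant at a fixed rank, and we have not optimized $r_0(k)$.

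## References

Adomaityte, U., Toshniwal, A., Sicuro, G., and Zdeborová, L. Planted matching problems on random hypergraphs. *Phys. Rev. E*, 2022.

Aivasiliotis, P., Chen, H., Göbel, A., Lanzinger, M., Roth, M., and Schneider, M. Homomorphism indistinguishability beyond graphs: Relational Weisfeiler–Leman and hypertree width. arXiv:2607.07934, 2026.

Babai, L., Erdős, P., and Selkow, S. M. Random graph isomorphism. *SIAM J. Comput.*, 1980.

Böker, J. Color refinement, homomorphisms, and hypergraphs. *WG*, 2019.

Bresler, G., Guo, C., and Polyanskiy, Y. Thresholds for reconstruction of random hypergraphs from graph projections. *COLT*, 2024.

Bresler, G., Guo, C., Polyanskiy, Y., and Yao, A. Partial and exact recovery of a random hypergraph from its graph projection. arXiv:2502.14988, 2025.

Chakraborti, D., Frieze, A., Haber, S., and Hasabnis, M. Isomorphism for random k-uniform hypergraphs. *Inf. Process. Lett.*, 2021.

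Feng, Y., Han, J., Ying, S., and Gao, Y. Hypergraph isomorphism computation. *IEEE TPAMI*, 2024.

Frankl, P. and Pach, J. On the number of sets in a null t-design. *European J. Combin.*, 1983.

Jiang, F., et al. The WidthWall: A strict expressivity hierarchy for hypergraph neural networks. arXiv:2605.13690, 2026.

Linial, N. and Luria, Z. An upper bound on the number of Steiner triple systems. *Random Struct. Algorithms*, 2013.

Radhakrishnan, J. An entropy proof of Bregman's theorem. *J. Combin. Theory Ser. A*, 1997.

Scheidt, B. and Schweikardt, N. Counting homomorphisms from hypergraphs of bounded generalised hypertree width: A logical characterisation. arXiv:2303.10980, 2023.

Villani, L. and Yang, D. Planted matchings in random hypergraphs. arXiv:2612.05323, 2026.

Zhang, D., Zhang, C., Rao, Y., Li, Q., and Zhu, C. Improved expressivity of hypergraph neural networks through high-dimensional generalized Weisfeiler-Leman algorithms. *ICML*, 2025.

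# A. Proof

Implicit constants may depend on $k,r,\varepsilon,\delta$. Put

$$
M=\binom nr,\quad N=\binom nk,\quad \Delta=\binom{n-k}{r-k},\quad \beta=\frac{r-k}{K-1},\quad \alpha=k-\beta,
$$

$$
p=\frac mM,\qquad q=p\Delta=\frac{Km}N,\qquad D=\Delta q^{K-1}=\frac{q^K}p=\Big(\frac{em}{m^*}\Big)^{K-1}.
$$

Then $0<\beta<1$ and $m^*=\Theta(n^\alpha)$. Any $\ell$ given distinct $r$-sets all belong to $H(n,m)$ with probability at most $p^\ell$.

For integers $k\le s\le r$, let

$$
\psi(s)=s-k-\beta\Big(\binom sk-1\Big).
$$

This sequence is strictly concave and vanishes at $k$ and $r$, so it is positive in between. Fix $\gamma>0$ such that $3\gamma$ is at most each of $\beta$, $1-\beta$ and $\psi(s)$ for $k<s<r$.

## A.1. Initialization and Refinement

*Proof of Lemma 4.1.* For $|S|=j\le k$, the sum of $\lambda_H$ over the $k$-sets containing $S$ is $\binom{r-j}{k-j}\lambda_H(S)$. So the smaller codegrees agree. For $|X|\le k$, the number of edges with trace exactly $Y$ on $X$ is $\sum_{Y\subseteq Z\subseteq X}(-1)^{|Z\setminus Y|}\lambda_H(Z)$. So the traces agree. ∎

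*Proof of Proposition 4.2.* We may assume $\delta<1$. For a large constant $Q$ and each residue $c$ modulo $Q$, define

$$
\sigma_c(v)=\sum_{w\ne v,\ \deg w\equiv c}\lambda_H(\{v,w\}).
$$

**The vectors $\sigma(v)$ are distinct whp.** Work in the model where edges appear independently with probability $p\le\frac12$. It has exactly $m$ edges with probability at least $1/(M+1)$. It therefore suffices to prove $\Pr[\sigma(u)=\sigma(v)]=O(n^{-r-3})$ for $u\ne v$.

For every $(r-1)$-set $Y$ avoiding $u,v$, expose only how many of $Y\cup\{u\}$ and $Y\cup\{v\}$ are edges. Call $Y$ *split* if exactly one is. Take $g=\lfloor n^{\delta/(2r)}\rfloor$ disjoint groups of $\lfloor n/(2g)\rfloor$ vertices avoiding $u,v$. Each group contains $\Omega(n^{\delta/2})$ split sets in expectation. With probability $1-n^{-\omega(1)}$ we can choose split sets $Y_1,\dots,Y_g$, one from each group. Let $W$ be their union.

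Next expose the edges containing both $u,v$, and the edges that avoid $u,v$ and do not meet $W$ in exactly one vertex. The degrees in $W$ are now constants plus independent binomial variables whose variances tend to infinity. Each therefore takes each residue with probability at least $1/(2Q)$. Expose the remaining edges avoiding $u,v$. With probability $1-n^{-\omega(1)}$, for every $c$ there are $\Omega(g)$ sets $Y_i$ all of whose vertices have degree $\equiv c$.

What remains is an independent fair coin for each split set, assigning it to $u$ or $v$. These coins affect no degree except those of $u,v$. Fix all of them except the coins of the sets just found. Then $\sigma_c(u)-\sigma_c(v)$ is a constant, plus $r-1$ times a sum of $\Omega(g)$ random signs, plus a term in $\{0,\pm\lambda_H(\{u,v\})\}$. Different residues use different signs. So all $Q$ differences vanish with probability $O(g^{-Q/2})$, which suffices for large $Q$.

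**Part 2.** After two rounds, the 1-GWL color of $v$ determines $\sigma(v)$, so all vertex colors differ. The third round lists the edges through each vertex in terms of these colors. This determines $H$.

**Part 1.** Let $H'$ be equivalent to $H$, and consider the common stable coloring. Call two tuples adjacent if they share a hyperedge of the tuple hypergraph. The color of a tuple determines the colors of its neighbors, counted once for each shared hyperedge. By induction, it also determines the set of colors at each distance.

In both variants, $\mathbf s$ shares a hyperedge with each $\theta_j(\mathbf s,w)$. Also, the number of entries equal to $v$ changes by at most one between adjacent tuples. Hence the distance from $\mathbf s$ to the constant tuple $v^k$ is the number of entries of $\mathbf s$ different from $v$.

The neighbors of $v^k$ are the tuples $\theta_j(v^k,w)$. By symmetry, their multiplicities do not depend on $v$ or on $w\ne v$. Their initial colors give $\lambda_H(\{v,w\})$, so the color of $v^k$ determines $\deg v$. The constant tuples at distance less than $k$ from $\theta_j(v^k,w)$ are $v^k$ and $w^k$, so its color determines $\{\deg v,\deg w\}$. It follows that the color of $v^k$ determines $\sigma(v)$.

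The constant tuples of $H$ thus have distinct colors. Matching them with those of $H'$ gives a bijection $\pi$ of the vertices. Let $\mathbf s$ list a $k$-set $S$, and take a tuple of $H'$ with the same color. By the distance formula, that tuple lists $\pi(S)$. Hence $\lambda_{H'}(\pi S)=\lambda_H(S)$, and $\pi^{-1}(H')$ is $H$ or a mate of $H$. ∎

## A.2. The Lower Bound

*Proof of Theorem 5.1.* Let $Z$ be the number of vectors of $k$-codegrees that occur for $r$-graphs with $m$ edges. We claim that $\binom Mm/Z\ge e^{3cm}$ for some $c>0$.

Suppose first that $p\le n^{-1/2}$. Each vector has $N$ entries summing to $Km$, so

$$
Z\le\binom{N+Km}{Km}\le\big(e(1+1/q)\big)^{Km}.
$$

Using $\binom Mm\ge(M-m)^m/m!$, we obtain

$$
\begin{aligned}
\frac1m\log\frac{\binom Mm}Z&\ge\log\frac1p-K\log\Big(1+\frac1q\Big)-(K-1)-o(1)\\
&=\log D-(K-1)-K\log(1+q)-o(1).
\end{aligned}
$$

If $q\le1/\log n$, the second line is at least $(K-1)\log(1+\varepsilon)-o(1)$. Otherwise the first line is at least $\frac12\log n-O(\log\log n)$.

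If $p>n^{-1/2}$, then $m=\Omega(n^{k+1/2})$. So $Z\le(m+1)^N=e^{o(m)}$, while $\binom Mm\ge2^m$. This proves the claim.

The codegree classes of size at most $e^{2cm}$ therefore contain at most an $e^{-cm}$ fraction of all $r$-graphs with $m$ edges. An isomorphism class has at most $n!=e^{o(m)}$ members, because $\alpha>1$. The theorem follows, using Lemma 4.1 for its last sentence. ∎

## A.3. Identification up to $m^*/e$

Let $F$ be an $r$-graph, let $V(F)$ be the union of its edges, and let $S$ be a $k$-set covered by $F$. An *extension of $F$ at $S$* is a pair $(B,\mathcal C)$ such that:

- $B\supset S$ is an $r$-set with at least one $k$-subset not covered by $F$;
- $\mathcal C$ is a minimal family of $r$-sets, all different from $B$, that covers every such $k$-subset.

Its *weight* is $p^{|\mathcal C|}$. It is *generic* if $B\cap V(F)=S$ and each member of $\mathcal C$ consists of a $k$-subset of $B$ and $r-k$ vertices lying in no other member of $F\cup\mathcal C\cup\{B\}$. In that case $|\mathcal C|=K-1$.

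An *overlap* is a single $r$-set outside $F$ that contains a $k$-set covered by $F$. Its weight is $p$.

**Lemma A.1.** *Let $m\le m^*$ and $|F|\le\log^2n$, with $n$ large. The generic extensions at $S$ have total weight at most $D$. The other extensions at $S$ have total weight at most $n^{-\gamma}$, and so do the overlaps.*

*Proof.* Generic extensions contribute at most $\Delta(\Delta p)^{K-1}=D$. In the remaining estimates we omit powers of $\log n$. Overlaps contribute at most $n^{-\beta}$.

If $s=|B\cap V(F)|$, there are at most $n^{r-s}$ choices for $B$. Choose the members of $\mathcal C$ in turn. Suppose that a member has $i$ vertices in $B$, where $k\le i<r$, and $h$ further vertices that have already been used. It contributes at most

$$
n^{r-i-h}\,n^{\alpha-r}=n^{-\beta\binom ik-\psi(i)-h}.
$$

If $s=r$, the total exponent is at most $-\beta$. If $s<r$, then $\sum\binom ik\ge K-\binom sk$. Since $\beta\big(K-\binom sk\big)=r-s+\psi(s)$, the total exponent is at most

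$$
-\psi(s)-\sum\psi(i)-\sum h.
$$

This is at most $-3\gamma$ unless $s=k$, every $i=k$ and every $h=0$. That is the generic case. ∎

The next lemma is the classical bound for null designs (Frankl & Pach, 1983), applied to the edges through one vertex.

**Lemma A.2.** *In a trade $(F,F')$, every $v\in V(F)$ lies in at least $2^{k-1}$ edges of $F$.*

*Proof.* Call a nonzero function on subsets *$j$-null* if it sums to zero over the supersets of each set of size at most $j$. Such a function is positive on at least $2^j$ sets. This is clear for $j=0$. For $j\ge1$, choose a vertex that lies in some but not all sets of the support. The restrictions to the sets with and without that vertex are both $(j-1)$-null, so induction applies.

The function $Y\mapsto1_F(Y\cup\{v\})-1_{F'}(Y\cup\{v\})$ on subsets of $[n]\setminus\{v\}$ is $(k-1)$-null. ∎

*Proof of Theorem 5.2.* Here $D\le1-\varepsilon$. Call $F$ *open* if it has a vertex of degree one, and *closed* otherwise. For each open $F$, fix a covered $k$-set $S(F)$ containing such a vertex.

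A *move* from an open $F$ adds the family $\mathcal C$ of an extension at $S(F)$. A move from a closed $F$ adds an overlap, or the family $\mathcal C$ of an extension at any covered $k$-set. A generic extension always produces an open $r$-graph.

**There are no long sequences of moves.** Give open $r$-graphs potential $1$ and closed ones potential $n^{\gamma/2}$. For $|F|\le\log^2n$, sum over all moves from $F$ the weight of the move times the potential of its result. By Lemma A.1, this sum is at most $D+n^{-\gamma/2}$ if $F$ is open, and $O(\log^2n)$ if $F$ is closed. In both cases it is at most $1-\varepsilon/2$ times the potential of $F$.

Let $\ell=\lfloor\log^{3/2}n\rfloor$. The expected number of sequences of $\ell$ moves inside $H$, starting from a single edge, is at most $m(1-\varepsilon/2)^\ell=o(1)$.

**A sequence stops only at a trade.** Suppose that $(T,T')$ is a trade with $T\subseteq H$. Start from an edge of $T$ and make moves inside $T$ for as long as possible.

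An open $F$ always has such a move. Indeed, let $v\in S(F)$ lie only in the edge $A$ of $F$. Choose $B\in T'$ containing $S(F)$, and choose $w\in B\setminus A$. A $k$-subset of $B$ containing $v$ and $w$ is not covered by $F$. All $k$-subsets of $B$ are covered by $T$, and $B\notin T$.

So whp the process stops at a closed $F$ with at most $\log^2n$ edges. Let $F'$ consist of the members of $T'$ that contain a $k$-set covered by $F$. Since no move is possible, $F$ covers every $k$-set covered by $F'$, and $T\setminus F$ covers no $k$-set covered by $F$. Hence $(F,F')$ is a trade.

**There are no small trades.** By Lemma A.2, if $|F|=f$, then $|V(F)|\le rf/2^{k-1}$. For $f\le\log^2n$, the expected number of such $F$ in $H$ is at most

$$
\big(n^{r/2^{k-1}}\,p\,(r\log^2n)^r\big)^f.
$$

The sum over $f$ is $o(1)$ provided that $\alpha<r(1-2^{1-k})$. For $k\ge3$, the right side is at least $(k+1)(1-2^{1-k})\ge k>\alpha$. For $k=2$, the inequality reads $2r/(r+1)<r/2$, which holds for $r\ge4$.

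Thus whp $H$ has no mate. Proposition 4.2 gives identification. ∎

## A.4. Identification up to $e^{-5/r}m^*$

In this section $r$ is large in terms of $k$. We use that, as $r\to\infty$,

$$
K/r\to\infty,\qquad\beta\to0,\qquad\beta\binom{r-1}{k-1}\to k. \tag{2}
$$

Until the last step, let $m=\lfloor e^{-5/r}m^*\rfloor$. Then $q=\Theta(n^{-\beta})$ and

$$
\log D=(K-1)(1-5/r)+o(1). \tag{3}
$$

### A.4.1. Typical Hypergraphs

A *$j$-star*, for $0\le j\le K$, consists of:

- an $r$-set $A$, its *center*;
- $r$-sets $B_S\supset S$, its *arms*, for $j$ distinct $k$-subsets $S$ of $A$;
- for each arm $B_S$ and each $k$-set $S'\subset B_S$ other than $S$, an $r$-set $E_{S'}\supset S'$, called a *leaf* with *foot* $S'$.

All the sets $B_S\setminus S$ and $E_{S'}\setminus S'$ must be pairwise disjoint and disjoint from $A$. A star *lies in* $H$ if its leaves are edges of $H$. Its center and arms need not be.

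Call an edge $A\in H$ *regular* if the following holds for every choice of false sets $B_S\supset S$, indexed by some or none of the $k$-subsets $S$ of $A$. Each $k$-subset of $A$ or of a $B_S$ lies in exactly one edge of $H$. Moreover, these edges, other than $A$, are the leaves of a star with center $A$ and arms $B_S$.

An $r$-graph $H$ with $m$ edges is *typical* if it has the following properties.

- **(P1)** For $1\le|X|\le2r$, we have $\sum_{E\in H}(|E\cap X|-k)_+\le|X|-1$.
- **(P2)** Every $k$-set lies in at most $L=\lceil k/\beta\rceil$ edges.
- **(P3)** At most $mn^{-\gamma/2}$ edges are irregular.
- **(P4)** For each $j$, at most $(1+1/\log n)M\binom KjD^j$ $j$-stars lie in $H$.
- **(P5)** Among the ordered pairs of stars in $H$, at most $M^2(\log n)/m$ share a leaf, and at most $M^2n^{-\gamma}/m$ share two leaves.

**Lemma A.3.** *Whp $H(n,m)$ is typical.*

*Proof.* A violation of (P1) has a witness with at most $|X|$ edges, each meeting $X$ in more than $k$ vertices. The expected number of witnesses with given intersection sizes is

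$$
O\Big(n^{|X|}\prod_En^{k-|E\cap X|-\beta}\Big)=O(n^{-\beta}).
$$

Property (P2) fails with probability at most $Nq^{L+1}=o(1)$.

For (P3), start from $F=\{A\}$ and process the chosen false sets $B_S$ in turn. Suppose that the extensions so far were generic, and take $w\in B_S\setminus A$. The edges of $F$ containing $w$, if any, all meet $A$ inside one earlier set $S_0\ne S$. A $k$-subset of $B_S$ containing $w$ and a vertex of $S\setminus S_0$ is then uncovered. So $B_S$ gives another extension inside $H$.

If all these extensions are generic and $H$ contains no overlap of the final $F$, then the regularity condition holds for this choice. An irregular edge therefore starts a sequence of at most $K$ generic extensions, followed by a nongeneric extension or an overlap. By Lemma A.1 and $D=O(1)$, the expected number of irregular edges is $O(mn^{-\gamma})$. Markov's inequality gives (P3).

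The expected number of $j$-stars is $(1-O(1/n))M\binom KjD^j$. Consider pairs of stars with a set $U$ of common vertices and exactly $\ell$ common leaves. Their expected number is $O(M^2n^{-\phi})$, where

$$
\phi=|U|-(r-k+\beta)\ell.
$$

Let $U_0$ be the union of the feet of the common leaves in the first star. Each common leaf contributes another $r-k$ vertices to $U$, so $\phi\ge|U_0|-\beta\ell$. For $\ell=1$ this gives $\phi\ge\alpha$. We claim that $\phi\ge\alpha+3\gamma$ for $\ell\ge2$.

Call an arm $B_S$ *active* if it carries one of these feet. Suppose that the feet it carries span $s$ vertices, of which $i$ lie in $S$. There are at most $\binom sk-1_{i=k}$ of these feet. So $s-i$, minus $\beta$ times their number, is at least

$$
c_S:=k-i+\psi(s)-\beta\,1_{i<k}\ \ge0.
$$

Thus $\phi\ge\max i+\sum c_S$, taken over the active arms. There are three cases.

- If some active arm has $i=k$, then $\phi\ge k=\alpha+\beta$.
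- If none does and two arms are active, then $\phi\ge\alpha+(1-\beta)$.
- Otherwise one arm is active, with $k<s<r$, and $\phi\ge\alpha+\psi(s)$.

This proves the claim. Markov's inequality now gives (P5). Each star count has variance $O(M^2/n)$, so Chebyshev's inequality gives (P4). ∎

### A.4.2. Trades Have Linear Size

Call a trade *tame* if both of its sides satisfy (P1) and (P2). These properties pass to subsets, so the trade between two typical mates is tame. Put

$$
a=r-k+1,\qquad d=p\binom{n-k+1}a=\frac{q(n-k+1)}a,\qquad\eta=e^{-2K/r}.
$$

Here $d=\Theta(n^{1-\beta})$ is the expected codegree of a $(k-1)$-set.

**Lemma A.4.** *Whp, for every tame trade $(T,T')$ with $T\subseteq H$ and every $(k-1)$-set $R$ covered by $T$, we have $\lambda_T(R)>\eta d$.*

*Proof.* Fix $R$ and $1\le u\le\eta d$. Suppose that $\lambda_T(R)=u$, and let $\mathcal A\subseteq T$ and $\mathcal B\subseteq T'$ be the edges through $R$. These are disjoint families of $u$ sets with $V(\mathcal A)=V(\mathcal B)$, and each satisfies (P1) and (P2). In particular, $u\ge2$.

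Let $\mathcal S$ be the family of $k$-sets covered by $\mathcal B$ but not by $\mathcal A$. No member of $\mathcal S$ contains $R$. We take a union bound, over all such pairs $(\mathcal A,\mathcal B)$, for the event that $\mathcal A\subseteq H$ and $H$ covers $\mathcal S$.

**Step 1: two consequences of (P1).** A $(k+z)$-set containing $R$ has

$$
g(z)=\binom{k+z}k-z-1
$$

$k$-subsets that do not contain $R$. The function $g$ is increasing and convex, with $g(0)=0$. Hence, if $0\le z_i\le z$ and $\sum z_i\le z+z'$ with $z'\le z$, then $\sum g(z_i)\le g(z)+g(z')$.

Let $U$ be any $r$-set, and apply (P1) to $\mathcal B$ with $X=U\cup R$. Among the $k$-subsets of $U$ not containing $R$, the number covered by $\mathcal B$ is at most

$$
g(r-k)+g(2k-2)=K-a+g(2k-2)<K. \tag{4}
$$

Next let $B\in\mathcal B$, and apply (P1) with $X=B$. The excesses $(|E\cap B|-k)_+$ sum to at most $r-1$ over $\mathcal A$, and to at most $k-1$ over $\mathcal B\setminus\{B\}$. Each is at most $r-k-1$. So the number of $k$-subsets of $B$ lying in no other member of $\mathcal A\cup\mathcal B$ is at least

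$$
\nu_0:=g(r-k)-g(r-k-1)-g(2k-1)=\binom{r-1}{k-1}-1-g(2k-1).
$$

By (2), for large $r$ we have

$$
d\,q^{\nu_0}=O(n^{-0.9(k-1)}). \tag{5}
$$

**Step 2: the probability of covering $\mathcal S$.** We show that

$$
\Pr[\mathcal A\subseteq H\text{ and }H\text{ covers }\mathcal S]\le p^u\,\tilde q^{\,|\mathcal S|},\qquad\text{where }\tilde q=(1+o(1))q. \tag{6}
$$

Assign each member of $\mathcal S$ to an edge covering it. This partitions $\mathcal S$ into parts $P$, which use distinct edges outside $\mathcal A$. The probability is therefore at most $p^u$ times the sum, over all partitions, of $\prod_Pw(P)$. Here $w(P)=p\binom{n-v}{r-v}$ with $v=|\bigcup P|\le r$. A singleton part has weight $q$.

It suffices to find $\xi=o(1)$ such that, for every $S\in\mathcal S$,

$$
\sum_{P\ni S,\ |P|\ge2}w(P)\,q^{-|P|}\le\xi. \tag{7}
$$

Indeed, (6) then follows with $\tilde q=(1+\xi)q$ by induction, removing the part that contains a fixed $S$.

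Given $P$, put $U=\bigcup P$ and $\rho=|U\cap R|$. Join two vertices of $U\setminus R$ if they lie in a common member of $P$. Suppose that there are $c+1$ components. Let $P_i$ consist of the members of $P$ meeting component $i$, and let $s_i$ be the size of that component plus $\rho$. Then $k\le s_i\le r$, and

$$
v-k=\sum_i(s_i-k)+c(k-\rho),\qquad|P|-1=\sum_i(|P_i|-1)+c.
$$

By (P2), a vertex outside $R$ lies in at most $L$ members of $\mathcal B$. So one vertex determines its component up to $O(1)$ choices. There are thus $O(u^c)=O(n^{c(1-\beta)})$ choices for $P\ni S$, and each contributes $O(n^{-(v-k)+\beta(|P|-1)})$. The total exponent is

$$
-c(k-1-\rho)-\sum_i\Big[\psi(s_i)+\beta\Big(\binom{s_i}k-|P_i|\Big)\Big].
$$

No term is positive, and at least one is negative:

- If $\rho=k-1$, then $|P_i|<\binom{s_i}k$, since no member of $P$ contains $R$.
- If $\rho<k-1$ and $c\ge1$, the first term is negative.
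- If $c=0$, then $v>k$. Either $\psi(v)>0$, or $v=r$ and (4) gives $|P|<K$.

This proves (7).

**Step 3: summing over $\mathcal A$ and $\mathcal B$.** The sum of $p^u$ over all $\mathcal A$ is at most $d^u/u!$. Choose the members of $\mathcal B$ in order, which counts each family $u!$ times. For the next member $B$, let $\nu(B)$ be the number of its $k$-subsets not covered by $\mathcal A$ or by earlier members. These numbers sum to $|\mathcal S|$.

By (6), the union bound for $R$ and $u$ is at most $\Gamma^u$. Here $\Gamma$ is the maximum, over the earlier choices, of

$$
e^2d\,u^{-2}\sum_B\tilde q^{\,\nu(B)}.
$$

If $u<\log^2n$, the number of choices for $B$ is at most a power of $\log n$. Since $\nu(B)\ge\nu_0$, (5) gives $\Gamma\le n^{-0.8(k-1)}$. The sum of $\Gamma^u$ over all $R$ and all such $u\ge2$ is $o(1)$.

For larger $u$ it suffices to prove $\Gamma\le\frac12$. Join two vertices of $B\setminus R$ if they lie in a common member of $\mathcal A$ or a common earlier member of $\mathcal B$. Suppose that there are $j$ components, with sizes $a_1,\dots,a_j$. By (P2), there are $O(u^j)$ such sets $B$. The case $j=1$ contributes $o(1)$ by (5).

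Let $j\ge2$ and put $y=u/d\le\eta$. Each previously covered $k$-subset of $B$ lies in the union of $R$ and one component. Hence $\nu(B)\ge K-\sum_i\binom{a_i+k-1}k$, and the contribution to $\Gamma$ is

$$
O\Big(y^{j-2}d^{j-1}q^{K-\sum_i\binom{a_i+k-1}k}\Big)=O\Big(y^{j-2}\,n^{-\sum_i\psi(a_i+k-1)}\Big).
$$

This is $o(1)$ for $2\le j<a$.

For $j=a$ there are at most $\binom{au}a\le(eu)^a$ sets $B$. Also $d^{a-1}\le\Delta q^{a-1}$. So the contribution is at most

$$
(1+o(1))\,e^{a+2}Dy^{a-2}\le(1+o(1))\exp\Big(K+a+1-\frac{2K(a-2)}r\Big).
$$

For large $r$ this is less than $\frac14$. ∎

**Lemma A.5.** *Whp every tame trade $(T,T')$ with $T\subseteq H$ has $|T|\ge\eta^2m/10$.*

*Proof.* Let $\mathcal R$ be a nonempty family of $(k-1)$-sets, with density $\sigma=|\mathcal R|/\binom n{k-1}\le\eta/10$. Say that $\mathcal R$ *spans* an $r$-set if it contains all of its $(k-1)$-subsets. Sampling two disjoint $(k-1)$-subsets of a random $r$-set shows that $\mathcal R$ spans at most $2\sigma^2M$ sets.

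The probability that $\mathcal R$ spans at least $\sigma\eta m$ edges of $H$ is therefore at most

$$
(2e\sigma/\eta)^{\sigma\eta m}\le e^{-\sigma\eta m/2}=\exp\big(-\Omega(|\mathcal R|\,n^{1-\beta})\big).
$$

There are at most $n^{k|\mathcal R|}$ families of each size, so whp this happens for none of them.

Now let $\mathcal R$ be the family of $(k-1)$-sets covered by $T$, and let $\sigma$ be its density. It spans every edge of $T$. Lemma A.4 gives $|T|\binom r{k-1}\ge|\mathcal R|\eta d$, that is, $|T|\ge\sigma\eta m$. Hence $\sigma>\eta/10$, and the lemma follows. ∎

### A.4.3. Counting Large Trades

Let $\mathcal P_t$ be the set of trades $(T,T')$ with $|T|=t$ such that $T\subseteq H_0$ and $T'\cap H_0=\emptyset$ for some typical $H_0$. This set is not random.

**Lemma A.6.** *Uniformly for $\eta^2m/10\le t\le m$,*

$$
|\mathcal P_t|\le\frac{M^t}{t!}\exp\big(t\,[\log D-(K-1)+o(1)]\big).
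$$

*Proof.* Assume that $\mathcal P_t$ is nonempty. Choose $(T,T')\in\mathcal P_t$ uniformly, and label $T$ uniformly as $A_1,\dots,A_t$. This random object has entropy $\log(|\mathcal P_t|\,t!)$.

Independently, give each label $i$ a uniform time $\tau_i\in(0,1)$. A set $B\in T'$ becomes *complete* once all members of $T$ sharing a $k$-set with it have been revealed. At time $\tau_i$, reveal $A_i$ and the members of $T'$ that it completes. By (P2), there are at most $KL$ of these. The revealed data determine the labeled trade.

Condition on the times and apply the chain rule in time order. Suppose that we specify a distribution $\mu_i$ on the outcomes of step $i$, depending only on the times and the past. By Gibbs' inequality,

$$
\log(|\mathcal P_t|\,t!)\le\sum_i\mathbb E\big[-\log\mu_i(\text{outcome of step }i)\big]. \tag{8}
$$

**The distribution $\mu_i$.** Write $\tau=\tau_i$, and put

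$$
b=\tau^{K-1},\qquad z=\frac1{D(1-b)^K}.
$$

Call a star *available* if all its leaves are previously revealed members of $T$, and none of its feet lies in a previously completed member of $T'$. Give an available $j$-star weight $z^j$, and let $W$ be the total weight.

With probability $1-1/\log n$, draw an available star in proportion to its weight and output its center and arms. Otherwise, output a uniformly random pair consisting of an $r$-set and a family of at most $KL$ $r$-sets. Every outcome has cost $-\log\mu_i=O(\log n)$.

To bound (8), fix the labeled trade and a typical $H_0$ for it, and average over the times. By (P3), the steps at irregular edges cost $o(t)$ in total.

Let $A=A_i$ be regular, and condition on $\tau_i=\tau$. Each $k$-subset $S$ of $A$ lies in exactly one $B_S\in T'$. These are the arms of a $K$-star whose leaves belong to $T$. An arm is completed at time $\tau$ exactly when its $K-1$ leaves come earlier, which has probability $b$. The $j$ arms completed at this step form an available star, because each foot lies in only one member of $T'$. The step thus costs at most

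$$
\log W-j\log z+o(1),\qquad\text{where }\mathbb Ej=Kb. \tag{9}
$$

**The expectation of $W$.** Join two members of $T$ if both share $k$-sets with a common member of $T'$. By (P2), this graph has bounded degree. Call two members *near* if their distance is at most two. Call a star in $T$ *good* if its leaves are regular, no two of them are near, and none is near $A$.

Only $o(M)$ stars in $T$ are not good. Indeed, by Cauchy–Schwarz and (P5), the number of stars with a leaf in a given set $\mathcal E$ is

$$
O\Big(\sqrt{|\mathcal E|\,M^2(\log n)/m}\Big).
$$

This is $o(M)$ when $\mathcal E$ consists of the irregular edges and the edges near $A$. Likewise, there are $O(m)$ near pairs, and the number of stars containing one is $O\big(\sqrt{m\cdot M^2n^{-\gamma}/m}\big)=o(M)$.

Consider a leaf $E$ of a good star. Its foot lies in a unique $B\in T'$, which shares $k$-sets with exactly $K$ members of $T$, one of them $E$. The probability that $E$ has been revealed while $B$ is incomplete is $\tau-\tau^K=\tau(1-b)$. For different leaves, these groups of $K$ edges are disjoint, and they avoid $A$. So a good $j$-star is available with probability $(\tau(1-b))^{j(K-1)}$.

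Since $zD(\tau(1-b))^{K-1}=b/(1-b)$, property (P4) gives

$$
\begin{aligned}
\mathbb EW&\le M\sum_j\binom Kj\Big(\frac b{1-b}\Big)^j+o(M)(1+z)^K\\
&=M\big[(1-b)^{-K}+o(1)(1+z)^K\big].
\end{aligned}
$$

The $o(1)$ term is uniform in the trade, the label and $\tau$.

**The cost of a regular step.** Apply Jensen's inequality in (9) and integrate over $\tau$. The error term contributes $o(1)$ by dominated convergence, since $D=\Theta(1)$ and $\log(1+z)$ is integrable. Using $\int_0^1Kb\,d\tau=1$, the expected cost is at most

$$
\log M+\log D+K\int_0^1(K\tau^{K-1}-1)\log(1-\tau^{K-1})\,d\tau+o(1).
$$

Integrate by parts, with antiderivative $\tau^K-\tau$. The boundary terms vanish, and the integral equals

$$
-\int_0^1(K-1)\tau^{K-1}\,d\tau=-\frac{K-1}K.
$$

So a regular step costs at most $\log M+\log D-(K-1)+o(1)$. Substituting in (8) proves the lemma. ∎

### A.4.4. Completing the Proofs

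*Proof of Theorem 5.3.* First let $m=\lfloor e^{-5/r}m^*\rfloor$. For $\eta^2m/10\le t\le m$, Lemma A.6 and (3) give

$$
\begin{aligned}
|\mathcal P_t|\,p^t&\le\Big(\frac{em}t\Big)^te^{-t[5(K-1)/r-o(1)]}\\
&\le\exp\Big(t\Big[1+\log10+\frac{4K}r-\frac{5(K-1)}r+o(1)\Big]\Big).
\end{aligned}
$$

Since $K/r\to\infty$, this is at most $e^{-t}$ for large $r$. So whp $H$ contains the first side of no trade in any of these sets $\mathcal P_t$. Together with Lemmas A.3 and A.5, this shows that whp $H$ is typical and has no typical mate.

Let $\mathcal U$ be the set of typical $r$-graphs with no typical mate. Two members of $\mathcal U$ cannot have a common mate, since they would then be mates of each other. The number of members of $\mathcal U$ that have any mate is therefore at most the number of atypical $r$-graphs with $m$ edges. This is $o\big(\binom Mm\big)$, so whp $H$ has no mate.

Now let $m'<m$. Obtain $H(n,m)$ from $H(n,m')$ by adding random edges. If $H(n,m')$ has a mate, fix one, with trade $(T,T')$. The added edges avoid $T'$ with probability $1-O(m^2/M)$, which is $1-o(1)$ since $r\ge2k>2\alpha$. In that case the same trade gives a mate of $H(n,m)$. Hence whp $H(n,m')$ has no mate either. Proposition 4.2 gives identification. ∎

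*Proof of Corollary 5.4.* The exponent of $m^*$ is less than $k$ in dimension $k$, and greater than $k$ in dimension $k+1$. Apply Theorem 5.1 in dimension $k$, Theorem 5.2 in dimension $k+1$, and part 2 of Proposition 4.2. ∎
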